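# A short proof of the oracle property of local seamless-$L_0$ minimizers in the accelerated failure time model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu and Wang stated that Kaplan–Meier weighted least squares with the seamless-$L_0$ (SELO) penalty selects the true accelerated failure time (AFT) model and is asymptotically normal. We give a short proof for a sequence of local minimizers, with a fixed true submodel among $p=o(n)$ covariates, under their tuning and eigenvalue conditions and Stute's censoring and moment conditions. One deterministic inequality gives both conclusions. The penalty is never differentiated, and two of the five original conditions are dropped. Under a uniform moment bound, the same inequality covers every minimizer on a suitable shrinking ball. For a fixed model with vanishing penalty level, it covers every global minimizer. Examples show that the original conditions do not suffice for global minimizers or for a growing true submodel.

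**Keywords:** variable selection; AFT model; Kaplan–Meier weights; seamless $L_0$; oracle property

**Mathematics Subject Classification:** 62N02, 62J07, 62E20

## 1. Introduction

Survival studies often record many covariates, of which few affect the outcome. The AFT model regresses the logarithm of the failure time on these covariates. Under right censoring it can be fitted by least squares with Kaplan–Meier weights. Stute [9, 10] established the limit theory of this fit in fixed dimension, and Huang et al. [6] combined it with regularization.

Dicker et al. [2] introduced the SELO penalty for linear regression. Ciuperca [1] studied it in quantile regression, and Xu and Wang [11, Theorem 3.1] stated its oracle property in the AFT model. The proof in [11] follows the three steps of Fan and Li [3]. An estimate on a sphere locates a minimizer, a second expansion removes the inactive coordinates, and the stationarity equation is analyzed with the Lindeberg–Feller theorem and Stute's results. Lv and Fan [8] gave another route to local minimizers, through conditions on the slope and curvature of the penalty.

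For penalties that are constant away from zero, one can instead show that a minimizer equals the least squares fit on the true submodel, called the oracle estimator. Kim et al. [7] did this for SCAD, and Yüzbaşı [13] gives a recent fixed-dimensional instance. See Zhang and Zhang [14] for a general theory. SELO is strictly increasing in the size of the coefficient, so this equality is not available.

This article shows that a direct comparison still works. We use only that SELO lies between the transformed $L_1$ penalty (see [8]) and the $L_0$ penalty. A minimizer is compared with two points: the oracle estimator, as in [7], and the vector obtained by deleting its inactive coordinates, as in [3]. Deducing that minimizers are close from objective values is also a familiar idea [5]. Our contribution is to combine these into one inequality, which gives exact zeros and an $o_p(n^{-1/2})$ distance from the oracle estimator together.

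The sphere estimate, the stationarity equation and the Lindeberg verification all disappear. As in [11], we cite Stute's limit theorems for unpenalized sums. For the main theorem we apply them only to the true submodel, which is fixed. Hence $p=o(n)$ is allowed without any eigenvalue bound on the full sample Gram matrix.

Section 2 defines the estimator, and Section 3 gives the conditions and theorems. Section 4 contains examples that delimit the statements, and Section 5 concludes. The proofs follow in the Supplementary.

## 2. SELO estimation in the AFT model

The log failure times satisfy
$$T_i=X_i^{\top}\beta^*+\varepsilon_i,\qquad X_i\in\mathbb R^p,\quad i=1,\dots,n.$$
With log censoring times $C_i$, the data are $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. The triples $(X_i,T_i,C_i)$ are independent copies of $(X,T,C)$. After ordering by $Y$, the Kaplan–Meier weights are
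$$w_{(i)}=\frac{\delta_{(i)}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}}\in[0,1].\tag{2.1}$$
Write $w_i$ for the weight of observation $i$. The criterion analyzed in [11, (A.1)] is
$$Q(\beta)=L(\beta)+\operatorname{pen}(\beta),\qquad L(\beta)=\frac12\sum_{i=1}^n w_i(Y_i-X_i^{\top}\beta)^2,\qquad \operatorname{pen}(\beta)=\sum_{j=1}^p\rho(\beta_j),$$
where $\rho(t)=\lambda\log_2\{1+|t|/(|t|+\tau)\}$ and $\lambda,\tau>0$. A remark in the Supplementary treats an intercept and the other scaling of the loss displayed in [11].

Since $x\le\log_2(1+x)\le1$ on $[0,1]$,
$$\frac{\lambda|t|}{|t|+\tau}\le\rho(t)\le\lambda\,1\{t\ne0\}.\tag{2.2}$$
Apart from continuity, this is the only property of $\rho$ used to prove the theorems.

## 3. Theoretical properties

Let $A=\{j:\beta_j^*\ne0\}$ and $s=|A|$, and put
$$M=\sum_i w_iX_iX_i^{\top},\qquad S=\sum_i w_i\varepsilon_iX_i,\qquad V=E(X_AX_A^{\top}).$$
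Let $G$ and $H$ be the distribution functions of $C$ and $Y$. The uncensored case $G\equiv0$ is allowed. For a function $\varphi=\varphi(X,T)$, define
$$\gamma_0(y)=\frac1{1-G(y)},\qquad \gamma_1(y)=\frac{E[\varphi\,1\{T>y\}]}{1-H(y)},\qquad \gamma_2(y)=\int_{-\infty}^y\frac{\gamma_1\,dG}{1-G},$$
$$\psi_\varphi=\delta\gamma_0(Y)\varphi+(1-\delta)\gamma_1(Y)-\gamma_2(Y),\qquad D(y)=\int_{-\infty}^y\frac{dG}{(1-H)(1-G)}.$$
Set $\Sigma_A=\operatorname{Var}(\psi_\varphi)$ for $\varphi=\varepsilon X_A$. The conditions are as follows.

**(A0)** $T$ and $C$ are independent, $P(T\le C\mid X,T)=P(T\le C\mid T)$, $G$ is continuous, and $G(T)<1$ almost surely. Also $E(\varepsilon X)=0$ and $0<\sigma^2=E\varepsilon^2<\infty$. The set $A$, the vector $\beta_A^*$ and the law of $(X_A,\varepsilon,C)$ do not depend on $n$. The inactive covariates and their number may depend on $n$.

**(A1)** For each $j$: (a) $E[\delta\gamma_0(Y)^2\varepsilon^2X_j^2]<\infty$; (b) $E[|\varepsilon X_j|D^{1/2}(T)]<\infty$.

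**(A2)** $p/n\to0$, $\lambda=O(1)$, $\lambda\sqrt{n/p}\to\infty$ and $\tau=O(p^{1/2}n^{-3/2})$.

**(A3)** The eigenvalues of $E(XX^{\top})$ lie in a fixed interval $[r,R]\subset(0,\infty)$.

Condition (A0) is not listed in [11]. It makes explicit the sampling framework for the limits that [11] quotes from Stute, and under it our $\gamma_0,\gamma_1,\gamma_2$ are those of [11]. A fixed true submodel gives the limiting Gaussian vector a fixed dimension. Example II shows that even selection can fail without it.

Conditions (A2) and (A3) are unchanged from [11]. There, (A1)(a) is printed without Stute's factor $\gamma_0^2$. Restoring it loses nothing, because under (A1)(b) it is equivalent to finiteness of the variance in the theorem of [11]. Indeed, for $\varphi=\varepsilon X_j$, the term $(1-\delta)\gamma_1(Y)-\gamma_2(Y)$ is the integral of $\gamma_1$ against the censoring martingale. By Minkowski's inequality, its second moment satisfies
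$$\int\big(E[\varphi1\{T>t\}]\big)^2D(dt)\le\big(E[|\varphi|D^{1/2}(T)]\big)^2<\infty.$$

We do not need the other two conditions of [11]. These are (A4), that $n^{-1}\max_i\sum_jw_i^2X_{ij}^2\to0$, and (A5), a moment of $\varepsilon$ of order above two.

Stute's results apply to a fixed law satisfying the censoring assumptions in (A0).

- **Strong law [9].** If $E|\varphi|<\infty$, then $\sum_iw_i\varphi(X_i,Y_i)\to E\varphi$ almost surely.
- **Central limit theorem [10].** If each coordinate of an integrable $\varphi$ satisfies $E[\delta\gamma_0(Y)^2\varphi_j^2]<\infty$ and $E[|\varphi_j|D^{1/2}(T)]<\infty$, then $\sqrt n\{\sum_iw_i\varphi(X_i,Y_i)-E\varphi\}\xrightarrow{D}N(0,\operatorname{Var}\psi_\varphi)$.

Since $Y_i=T_i$ whenever $w_i\ne0$, applying these to $(X_A,T,C)$ gives
$$M_{AA}\xrightarrow{P}V,\qquad 2L(\beta^*)\xrightarrow{P}\sigma^2,\qquad \sqrt n\,S_A\xrightarrow{D}Z\sim N(0,\Sigma_A).\tag{3.1}$$

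**Theorem 3.1.** *Under (A0)–(A3), there is a sequence $\hat\beta$ which is a local minimizer of $Q$ with probability tending to one and satisfies*

*(i)* $P(\{j:\hat\beta_j\ne0\}=A)\to1$;

*(ii)* $\sqrt n\,(M_{AA}/\sigma^2)^{1/2}(\hat\beta_A-\beta_A^*)\xrightarrow{D}(\sigma^2V)^{-1/2}Z$.

This is Theorem 3.1 of [11]. There, (ii) is written with $M_{AA}$ on both sides and a Gaussian vector of covariance $\Sigma_A/n$. Multiplying both sides by $\sqrt n$ and replacing the matrix on the right by its limit gives the form above. Our proof uses (A1) and the censoring assumptions only through (3.1), so it also applies under any other censoring assumptions that yield (3.1).

The same argument identifies minimizers that have these properties.

**Theorem 3.2.** *Assume (A0)–(A3). Conclusions (i) and (ii) hold in each of the following cases.*

*(a) The expectations in (A1)(a) are bounded uniformly in $j$ and $n$, and $\hat\beta$ is any minimizer of $Q$ on the ball $\|\beta-\beta^*\|\le d_n$, where $\sqrt n\,d_n\to\infty$ and $d_n=o(\lambda)$.*

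*(b) The dimension $p$ and the law of $(X,T,C)$ are fixed, $\lambda\to0$, and $\hat\beta$ is any global minimizer of $Q$.*

Part (a) includes the radius $c\sqrt{p\sigma^2/n}$ used in [11], for every $c>0$ if $p\to\infty$, and for $c$ tending slowly to infinity otherwise. Minimizers are always chosen measurably. Both theorems are proved in the Supplementary.

## 4. Examples

The three examples have no censoring, so $w_i=1/n$ and $D=0$. Each satisfies all five conditions (A1)–(A5) of [11].

### 4.1. Example I: global minimizers

Let $p=1$ and $\beta^*=1$. Let $X$ be a random sign, with an independent $\varepsilon\sim N(0,1)$. Take $\lambda=4$ and $\tau=n^{-3/2}$. Then $Q(0)\to1$ in probability, while (2.2) gives $Q(\beta)\ge2$ for $|\beta|\ge\tau$. Global minimizers therefore tend to $0$, and (ii) fails for them.

### 4.2. Example II: a growing true submodel

Let $p=\lceil n/\sqrt{\log n}\rceil$ and $\beta^*=(1,\dots,1)^{\top}$. Let $X$ be $\sqrt p$ times a uniformly chosen coordinate vector, with an independent $\varepsilon\sim N(0,1)$. Then $E(XX^{\top})$ is the identity. Take any $\lambda,\tau$ satisfying (A2).

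The number of zero columns of the design has mean $p(1-1/p)^n\to\infty$. Its variance is at most its mean, because the indicators are negatively correlated. Thus a zero column exists with probability tending to one. Its coefficient enters $Q$ only through $\rho$ and so vanishes at every local minimizer. Hence (i) fails.

### 4.3. Example III: the uniform bound in Theorem 3.2(a)

Let $q=p-1=\lceil n^{0.4}\rceil$, $\beta^*=(1,0,\dots,0)^{\top}$, $\lambda=n^{-0.28}$ and $\tau=n^{-3/2}$. Take independently two random signs $X_1$ and $\xi$, an index $I$ uniform on $\{2,\dots,p\}$, and a symmetric $\varepsilon$ with $P(|\varepsilon|>t)=t^{-9/4}$ for $t\ge1$. Define the remaining coordinates of $X$ by
$$X_j=(qn^{0.9})^{1/2}\,\xi\,1\{|\varepsilon|>n^{0.4},\ I=j\},\qquad j\ge2.$$
Then (A0) holds and $E(XX^{\top})$ is the identity.

About $n^{0.1}$ errors exceed $n^{0.4}$ in absolute value. With probability tending to one, some column $j\ge2$ therefore has exactly one nonzero entry, so that $|S_j|\ge n^{0.05}$ and $M_{jj}=O(n^{0.3})$. Fix $c>0$ and put $d=c\sqrt{p\sigma^2/n}$. Moving from $\beta^*$ by $d\operatorname{sgn}(S_j)$ in coordinate $j$ lowers $Q$ by at least
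$$n^{0.05}d-M_{jj}d^2/2-\lambda\asymp n^{-0.25}.$$
Points of the ball of radius $d$ that are supported on $A$ lower $Q$ by at most $S_1^2/2+O(\lambda\tau)=O_p(1/n)$. Hence minimizers on this ball violate (i), although Theorem 3.1 applies.

## 5. Conclusions

For a fixed true submodel and $p=o(n)$, the oracle property of a local SELO minimizer under (A0)–(A3) follows from two comparisons of objective values and Stute's limits for the unpenalized fit. The proof applies unchanged to every continuous penalty satisfying (2.2). A growing true submodel requires assumptions beyond those of [11].

## Supplementary

Theorem 3.1 needs one deterministic lemma. Let $b$ be the oracle estimator, a minimizer of $L$ among vectors that vanish off $A$. Then $g=\nabla L(b)$ vanishes on $A$. Put $\|x\|_M=(x^{\top}Mx)^{1/2}$ and $m=\max_jM_{jj}^{1/2}$, so that $\|x\|_M\le m\|x\|_1$ by the triangle inequality. Fix $\mu>0$ with $|\beta_j^*|\ge2\mu$ for all $j\in A$, and define
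$$\eta=s\lambda\tau/\mu,\qquad B(d)=\{\beta:\ |\beta_j-\beta_j^*|\le\mu\text{ for }j\in A,\ \ |\beta_j|\le d\text{ for }j\notin A\}.$$

**Lemma 1.** *Suppose that*
$$\frac{\lambda}{d+\tau}>\|g\|_\infty+m\sqrt{2\eta}.\tag{S.1}$$
*Let $\beta\in B(d)$, and let $u$ be $\beta$ with its coordinates off $A$ set to zero. If $Q(\beta)\le Q(b)$ and $Q(\beta)\le Q(u)$, then $\beta$ has support $A$ and $\|\beta-b\|_M^2\le2\eta$.*

*Proof.* Put
$$v=\beta-u,\qquad \Delta=\frac\lambda{d+\tau}-\|g\|_\infty>0,\qquad a=\|\beta-b\|_M,\qquad z=\big(a^2+2\Delta\|v\|_1\big)^{1/2}.$$
Since $L$ is quadratic and $g_A=0$, we have $L(\beta)=L(b)+g^{\top}v+a^2/2$. By (2.2),
$$\operatorname{pen}(v)\ge\frac{\lambda\|v\|_1}{d+\tau},\qquad \operatorname{pen}(b)\le s\lambda\le\operatorname{pen}(u)+\eta,$$
where the last step uses $|u_j|\ge\mu$ on $A$. With $Q_0=L(b)+\operatorname{pen}(u)$, it follows that
$$Q(\beta)\ge Q_0+\tfrac12z^2,\qquad Q(b)\le Q_0+\eta,\qquad Q(u)=Q_0+\tfrac12\|u-b\|_M^2.$$
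The comparison with $b$ gives $a\le z\le\sqrt{2\eta}$, which is the distance bound. The comparison with $u$ gives $z\le\|u-b\|_M\le a+m\|v\|_1$. Therefore
$$\Delta\|v\|_1=\tfrac12(z-a)(z+a)\le m\sqrt{2\eta}\,\|v\|_1,$$
and (S.1) forces $v=0$. The coordinates in $A$ are nonzero because $\beta\in B(d)$. □

**Proof of Theorem 3.1.** Condition (A2) gives
$$n\eta=O(\sqrt{p/n})\to0,\qquad \frac{\lambda}{n\tau}=\lambda\sqrt{n/p}\cdot\frac{p^{1/2}n^{-3/2}}{\tau}\to\infty.\tag{S.2}$$
By (3.1) and (A3), $M_{AA}$ is invertible with probability tending to one, and
$$\sqrt n\,(b_A-\beta_A^*)=M_{AA}^{-1}\sqrt n\,S_A\xrightarrow{D}V^{-1}Z.\tag{S.3}$$

We check (S.1) with $d=\tau$. Since $w_i\le1$, we have $Em^2\le E\sum_i\|X_i\|^2\le npR$, so $m=o_p(n)$. By the Cauchy–Schwarz inequality,
$$\|g\|_\infty\le m\sqrt{2L(b)}\le m\sqrt{2L(\beta^*)}=o_p(n).$$
The right side of (S.1) is thus $o_p(n)$. By (S.2), the inequality holds with probability tending to one.

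Let $\hat\beta$ minimize $Q$ on the compact box $B(\tau)$. This box is closed under deleting the coordinates off $A$, and it contains $b$ with probability tending to one. Lemma 1 gives (i) and $n\|\hat\beta-b\|_M^2\xrightarrow{P}0$. As $M_{AA}$ tends to the positive definite matrix $V$, we get $\sqrt n(\hat\beta_A-b_A)\xrightarrow{P}0$. Now (ii) follows from (S.3) and Slutsky's theorem.

Finally, (i) and (ii) place $\hat\beta$ in the interior of $B(\tau)$ with probability tending to one. On that event it is a local minimizer of $Q$ on $\mathbb R^p$. □

The remaining material is needed only for the extensions. The next lemma is of a known type; see Gill [4]. Its proof by factoring into a bounded process and a martingale is in the spirit of Yang [12].

**Lemma 2.** *Under (A0), for every $c>0$, with probability at least $1-2/c$ we have $nw_i\le c\,\delta_i\gamma_0(Y_i)$ for all $i$.*

*Proof.* Define
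$$J(t)=\#\{i:Y_i\ge t\},\qquad N_C(t)=\#\{i:Y_i\le t,\ \delta_i=0\},\qquad \Pi(t)=\prod_{k:\,\delta_k=0,\,Y_k\le t}\Big(1+\frac1{J(Y_k)}\Big).$$
As $G$ is continuous, censored observations are almost surely untied. We have $\frac{k}{k-1}=(1+\frac1k)\frac{k^2}{k^2-1}$ and $\prod_{k\ge2}\frac{k^2}{k^2-1}=2$. Telescoping in (2.1) therefore gives
$$nw_{(i)}=\delta_{(i)}\prod_{j<i:\ \delta_{(j)}=0}\frac{n-j+1}{n-j}\le2\,\delta_{(i)}\Pi(Y_{(i)}).$$
The process $U(t)=\{1-G(t\wedge Y_{(n)})\}\Pi(t)$ starts at $1$ and satisfies
$$dU=U(t-)\,\frac{1\{J>0\}}{J}\Big(dN_C-\frac{J\,dG}{1-G}\Big).$$
Since $N_C$ has compensator $\int J\,dG/(1-G)$, the process $U$ is a nonnegative local martingale. The maximal inequality gives $P(\sup_tU(t)>c/2)\le2/c$. The claim follows from $nw_i\le2\delta_i\gamma_0(Y_i)U(Y_i)$. □

**Proof of Theorem 3.2.** In each case it suffices to check the hypotheses of Lemma 1 with probability tending to one, since (i) and (ii) then follow as above. We use $g=M(b-\beta^*)-S$. By the Cauchy–Schwarz inequality, (S.2) and (S.3), the right side of (S.1) is at most
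$$\|S\|_\infty+m\|b-\beta^*\|_M+m\sqrt{2\eta}=\|S\|_\infty+m\,O_p(n^{-1/2}).\tag{S.4}$$

(a) Let $\kappa$ bound the expectations in (A1)(a). Chebyshev's inequality and a union bound give
$$P\Big(\max_j\frac1n\sum_i\delta_i\gamma_0(Y_i)|\varepsilon_iX_{ij}|>\sqrt\kappa+1\Big)\le\frac{p\kappa}n\to0.$$
Also $E[\delta\gamma_0(Y)\|X\|^2]=E\|X\|^2\le pR$. Lemma 2 now yields $\|S\|_\infty=O_p(1)$ and $m^2\le\sum_iw_i\|X_i\|^2=O_p(p)$. Thus (S.4) is $O_p(1)$, whereas $\lambda/(d_n+\tau)\to\infty$.

Since $d_n\to0$, the ball lies in $B(d_n)$ for large $n$. It is closed under deleting the coordinates off $A$, and by (S.3) it contains $b$ with probability tending to one. Hence Lemma 1 applies.

(b) Stute's results now apply to all coordinates, giving $M\xrightarrow{P}E(XX^{\top})$ and $S=O_p(n^{-1/2})$. Then (S.4) is $O_p(n^{-1/2})=o_p(\lambda)$, so (S.1) holds for $d=1$ with probability tending to one. When $M$ is positive definite, global minimizers exist, and $Q(\hat\beta)\le Q(\beta^*)$ implies
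$$\tfrac12\|\hat\beta-\beta^*\|_M^2\le\|S\|\,\|\hat\beta-\beta^*\|+s\lambda.$$
Since $\lambda\to0$, we obtain $\hat\beta\xrightarrow{P}\beta^*$, so $P(\hat\beta\in B(1))\to1$. Both comparisons in Lemma 1 hold by global minimality. □

**Remark.** Section 2 of [11] also displays a criterion with an intercept and with loss $nL$. An intercept can be carried as an unpenalized constant covariate in $A$, with the conditions imposed on the enlarged covariate vector. The proofs are unchanged, with $s$, $\mu$ and (i) referring to the penalized coordinates.

Replacing $L$ by $nL$ amounts to replacing $\lambda$ by $\lambda/n$. Theorem 3.1 then still holds under the uniform moment bound of Theorem 3.2(a). Indeed, for $d=\tau$ the left side of (S.1) becomes $\lambda/(2n\tau)\to\infty$, while the right side remains $O_p(1)$.
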